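\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Tr}{\mathbb{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Succ}{\operatorname{Succ}}
\newcommand{\pol}{\boldsymbol{\pi}}
\newcommand{\Cpi}{\mathbf{C}_{\pol}}
\newcommand{\Psat}{\mathbb{P}^{x_0}_{\M\times\Cpi}(\boldsymbol{l}_{[0,T]}\models\phi)}

\title{Tensor-Tree Guarantees for Decoupled Stochastic Multi-agent Systems: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

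\begin{abstract}
Wang, Liu, Sun and Haesaert gave two lower bounds on the probability that a stochastic multi-agent system with decoupled dynamics meets an automaton specification within a finite horizon. Both are computed with a tensor tree on a finite abstraction that is $(\epsilon,\delta)$-stochastically simulated by the system. The second bound needs one simulation relation per agent and a decoupled abstract policy. We give a short, self-contained proof of both bounds under the same hypotheses. Viewed as functions of the remaining time, the two bounds satisfy the same one-step inequality, and one induction on the concrete system turns that inequality into a guarantee. The proof uses no coupled process, conditional kernel or hitting time, and it does not identify the tree with a value function. The controller is a time-varying feedback of the state and the automaton mode, obtained from the known rule of selecting the best related abstract state.
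\end{abstract}

\section{Introduction}

Teams of agents that share a safety-critical task need controllers whose probability of success is certified before deployment. When the states are continuous, a standard route is to design a policy on a finite abstraction and carry it back through an $(\epsilon,\delta)$-stochastic simulation relation \citep{HSA17,HS21}. Here $\epsilon$ bounds the output error, and $\delta$ bounds the probability that the relation is lost in one step.

The joint abstraction is exponentially large in the number of agents. For finite decoupled models, \citet{WSH25} store the value function as a tree of rank-one tensors. \citet{WLSH25} extend this to continuous states with two main theorems. Their Theorem~1 corrects the tree for $\delta$ after the value iteration, and their Theorem~2 corrects it during the iteration. Later work adapts the tree to counting specifications \citep{QWLH26} and to robust Markov decision processes \citep{WDLH26}. The latter also proves a lower bound by induction over the iterations, but assumes ambiguity sets in place of a simulation relation.

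The proofs in \citet{WLSH25} follow \citet{HS21}. They run the system and its abstraction as one coupled process, grow a second tree for that process, compare the two trees, and transfer the controller back to the system. The first theorem also passes through the distribution of a first hitting time.

Another way to refine a controller is to select, at every step, the related abstract state with the best value. \citet[Thm.~4.4]{G12} uses this rule for reachability in non-stochastic systems. Refinement guided by a value function has been used for stochastic systems too; see \citet{HNV18} and the comment after Theorem~1 of \citet{SHHS22}. We adopt this rule. We also keep only the part of a lifting that lies in the relation, which is a sub-probability coupling in the sense of \citet{SHHS22}.

\medskip
\noindent\textbf{Contributions.} We prove both theorems of \citet{WLSH25} in their original setting of a finite abstraction and a finite horizon, with agent-wise relations and a decoupled policy for the second. Our observation is that the right-hand side of each theorem already satisfies the one-step inequality that the selection rule needs. For the first theorem, the reason is that remaining time minus depth is unchanged by a tree update. For the second, the reason is Fubini's theorem. Neither right-hand side has to be interpreted as a probability. The same argument covers $\epsilon>0$, and its controller stores only the time and the automaton mode.

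\section{Framework and approach}

\subsection{Notations}
All spaces are Polish, and all maps, relations and kernels are Borel. The set of probability measures on $\mathbb{S}$ is $\mathcal{P}(\mathbb{S})$. The outer product of functions is $(\bigotimes_i v^{(i)})(x):=\prod_i v^{(i)}(x_i)$. Truncation to $[0,1]$ is written $\mathbf{L}(a):=\min\{1,\max\{0,a\}\}$.

\subsection{System models}
Agent $i\in\{1,\dots,N\}$ is a general Markov decision process (gMDP)
\[
\M^i=(\X_i,\U_i,\Y_i,\Tr_i,x_{i,0},g_i).
\]
Its components are a state space, an input space, an output space with metric $d_i$, a stochastic kernel $\Tr_i(\cdot\mid x_i,u_i)$ on $\X_i$, an initial state and an output map. This includes the dynamics $x_i^+=f_i(x_i,u_i)+w_i$ with independent noise.

The system $\M=(\X,\U,\Y,\Tr,x_0,g)$ is the product of the agents, with $\Tr=\bigotimes_i\Tr_i$ and output metric $d=\max_i d_i$. For $\mu\in\mathcal{P}(\U)$ we write $\Tr(\cdot\mid x,\mu):=\int\Tr(\cdot\mid x,u)\,\mu(du)$. A \emph{finite abstraction} $\hat\M$ is a product of finite gMDPs $\hat\M^i$ whose outputs lie in $\Y_i$. Its components carry hats.

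\subsection{Specification}
The agents have pairwise disjoint finite sets $\mathrm{AP}_i$ of atomic propositions and labeling maps $L^i:\Y_i\to2^{\mathrm{AP}_i}$. With $L(y):=\bigcup_iL^i(y_i)$, the state $x[k]$ emits the letter $l_k=L(g(x[k]))$.

The specification $\phi$ is given by a deterministic finite automaton (DFA) with modes $Q$, initial mode $q_0$, accepting mode $q_f$ and transition function $\tau$. Runs stop at $q_f$. The edges leaving a mode $q\ne q_f$ form a finite set $\Succ(q)$ of pairs $(\alpha,q')$, where $\alpha$ is a conjunction of literals. Every letter $l$ satisfies the formula of exactly one such pair, and then $q'=\tau(q,l)$. We write $\alpha^i$ for the conjunction of the literals of $\alpha$ that belong to agent $i$, and $\mathbf{1}_\alpha(x)$ for the indicator of $L(g(x))\models\alpha$.

The mode evolves as
\[
q[0]=\bar q_0:=\tau(q_0,L(g(x_0))),\qquad q[k+1]=\tau(q[k],l_{k+1}).
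\]
As in \citet[Prop.~1]{WLSH25}, $\boldsymbol{l}_{[0,T]}\models\phi$ means that $q[k]=q_f$ for some $k\le T$.

\subsection{Problem statement \& Approach}
Throughout, we fix a horizon $T\ge1$ and an abstract policy $\pol$, that is, maps $\pi_q[k]:\hat\X\to\hat\U$ for $q\in Q$ and $0\le k<T$. The policy is \emph{decoupled} if the $i$th component $\pi^{(i)}_q[k]$ of each map depends on $\hat x_i$ only.

\medskip
\noindent\textbf{\textit{Problem statement:}} \textit{Refine $\pol$ to a control strategy $\Cpi$ for $\M$ such that $\Psat$ is at least the corrected value computed from the tensor tree.}

\medskip
Section~\ref{sec:dp} gives a one-step condition under which a family of functions on $\hat\X$ is such a lower bound. Sections~\ref{sec:apos} and~\ref{sec:robust} check the condition for the two corrections.

\section{Robust dynamic programming with certificates}\label{sec:dp}

\subsection{Dynamic programming}
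\noindent\textbf{$\epsilon$-robust indicator functions.} Fix $\epsilon\ge0$. Let $\ell^i_\alpha(\hat x_i):=1$ if $L^i(y)\models\alpha^i$ for every $y\in\Y_i$ with $d_i(y,\hat g_i(\hat x_i))\le\epsilon$, and $\ell^i_\alpha(\hat x_i):=0$ otherwise. Put $\ell_\alpha:=\bigotimes_i\ell^i_\alpha$. This is the contraction of labeled regions described in \citet[Sec.~3.2]{WLSH25}. For $\epsilon=0$ it is the ordinary indicator of $\alpha$ on $\hat\M$. The formulas leaving a mode are mutually exclusive, so
\begin{equation}\label{eq:excl}
\sum_{(\alpha,q')\in\Succ(q)}\ell_\alpha\le1 .
\end{equation}

\noindent\textbf{Value functions.} The index $t$ always counts the steps that remain. Let $q\ne q_f$ and $0\le t<T$. For a function $f$ on $\hat\X$ and a family $F=(F_{q,t})$ of such functions, define
\[
(P_{q,t}f)(\hat x):=\sum_{\hat x'}\hat\Tr\bigl(\hat x'\mid\hat x,\pi_q[T-1-t](\hat x)\bigr)f(\hat x'),
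\qquad
F^+_{q,t}:=\sum_{(\alpha,q')\in\Succ(q)}\ell_\alpha F_{q',t}.
\]
The abstract value functions of $\pol$ are defined by
\begin{equation}\label{eq:V}
\V_{q_f,t}=1,\qquad \V_{q,0}=0,\qquad \V_{q,t+1}=P_{q,t}\V^+_{q,t}\qquad(q\ne q_f).
\end{equation}

\subsection{Approximate simulation relations}

\begin{definition}[$(\epsilon,\delta)$-stochastic simulation; \citealp{HS21}]\label{def:sim}
We write $\hat\M\preceq^\delta_\epsilon\M$ if there are a relation $\R\subseteq\hat\X\times\X$, an interface $\mathcal{U}:\hat\U\times\hat\X\times\X\to\mathcal{P}(\U)$ and a stochastic kernel $\W(\cdot\mid\hat u,\hat x,x)$ on $\hat\X\times\X$, called the lifting, such that:
\begin{itemize}
\item[\textbf{A1.}] $(\hat x_0,x_0)\in\R$;
\item[\textbf{A2.}] $d(\hat g(\hat x),g(x))\le\epsilon$ for all $(\hat x,x)\in\R$;
\item[\textbf{A3.}] for all $(\hat x,x)\in\R$ and $\hat u\in\hat\U$, the measure $\W(\cdot\mid\hat u,\hat x,x)$ has marginals $\hat\Tr(\cdot\mid\hat x,\hat u)$ and $\Tr(\cdot\mid x,\mathcal{U}(\hat u,\hat x,x))$, and gives $\R$ mass at least $1-\delta$.
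\end{itemize}
\end{definition}

Condition L3 of \citet{WLSH25} prints the last inequality in reverse; their proofs use the direction given here. By A2,
\begin{equation}\label{eq:label}
\ell_\alpha(\hat x)\le\mathbf{1}_\alpha(x)\qquad\text{for all }(\hat x,x)\in\R .
\end{equation}
For $\epsilon=0$, A2 also gives $\bar q_0=\tau(q_0,L(\hat g(\hat x_0)))$, which is the initial mode in their theorems.

Given $q\neq q_f$, $t<T$ and $(\hat x,x)\in\R$, we abbreviate
\[
\W_{\hat x,x}:=\W\bigl(\cdot\mid\pi_q[T-1-t](\hat x),\hat x,x\bigr).
\]
Under this measure, functions on $\hat\X$ are evaluated at the first coordinate and functions on $\X$ at the second. Every $f:\hat\X\to(-\infty,1]$ satisfies the standard estimate
\begin{equation}\label{eq:loss}
(P_{q,t}f)(\hat x)-\delta\le\int_{\R}f\,d\W_{\hat x,x}.
\end{equation}
Indeed, by A3 the integral of $f$ over the whole space is $(P_{q,t}f)(\hat x)$, and the complement of $\R$ contributes at most $\delta$.

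\medskip
\noindent\textbf{Composition.} Suppose that $\hat\M^i\preceq^{\delta_i}_{\epsilon_i}\M^i$ with relation $\R_i$ and lifting $\W^i$ for each $i$. Take the products of the relations, of the interfaces and of the liftings. The marginals of $\W=\bigotimes_i\W^i$ are the products of the agents' marginals, and $\W(\R)=\prod_i\W^i(\R_i)$. Hence $\hat\M\preceq^\delta_\epsilon\M$ with
\begin{equation}\label{eq:comp}
\epsilon=\max_i\epsilon_i,\qquad\delta=1-\prod_i(1-\delta_i).
\end{equation}

\subsection{Certificates and control refinement}

\begin{definition}[Certificate]
A family of functions $F_{q,t}:\hat\X\to\mathbb{R}$, with $q\in Q$ and $0\le t\le T$, is a certificate if $F_{q_f,t}=1$ for all $t$, $F_{q,0}=0$ for $q\ne q_f$, and
\begin{equation}\label{eq:cert}
F_{q,t+1}(\hat x)\le\int_{\R}F^+_{q,t}\,d\W_{\hat x,x}
\qquad\text{for all }q\ne q_f,\ t<T,\ (\hat x,x)\in\R .
\end{equation}
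\end{definition}

A certificate defines a strategy $\Cpi$ as follows. At time $T-t$, in state $x$ and mode $q$, select
\begin{equation}\label{eq:select}
\hat x^*\in\operatorname*{arg\,max}_{\hat x:\,(\hat x,x)\in\R}F_{q,t}(\hat x)
\qquad\text{and apply}\qquad
u\sim\mathcal{U}\bigl(\pi_q[T-t](\hat x^*),\hat x^*,x\bigr).
\end{equation}
Ties are broken by a fixed order on $\hat\X$. If no abstract state is related to $x$, apply a fixed input. The strategy is Borel, because the set of abstract states related to $x$ takes finitely many values, each on a Borel set. It depends only on the time, the state and the mode, and it is deterministic if the interface is.

\begin{proposition}[Certified satisfaction probability]\label{prop:cert}
Let $\hat\M$ be a finite abstraction with $\hat\M\preceq^\delta_\epsilon\M$, and let $F$ be a certificate. Then the strategy \eqref{eq:select} satisfies
\[
\Psat\ge F_{\bar q_0,T}(\hat x_0).
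\]
\end{proposition}

\begin{proof}
Let $J_{q,t}(x)$ be the probability that $\M\times\Cpi$, started from $(x,q)$ at time $T-t$, reaches $q_f$ by time $T$. We show by induction on $t$ that $F_{q,t}(\hat x)\le J_{q,t}(x)$ for all $q$ and all $(\hat x,x)\in\R$. By A1, this suffices.

The two sides are equal if $t=0$ or $q=q_f$. For the step, let $q\ne q_f$ and $(\hat x,x)\in\R$, and let $\hat x^*$ be the state selected at $(x,q)$ when $t+1$ steps remain. Then
\[
F_{q,t+1}(\hat x)\le F_{q,t+1}(\hat x^*)
\le\int_{\R}F^+_{q,t}\,d\W_{\hat x^*,x}
\le\int\sum_{(\alpha,q')\in\Succ(q)}\mathbf{1}_\alpha J_{q',t}\,d\W_{\hat x^*,x}
=J_{q,t+1}(x).
\]
The first two inequalities are \eqref{eq:select} and \eqref{eq:cert}. The third holds because $J\ge0$ everywhere and, on $\R$, the induction hypothesis and \eqref{eq:label} give $\ell_\alpha F_{q',t}\le\ell_\alpha J_{q',t}\le\mathbf{1}_\alpha J_{q',t}$. The equality is the Markov property, since by A3 the second marginal of $\W_{\hat x^*,x}$ is the law of the next state of $\M\times\Cpi$.
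\end{proof}

\noindent\textbf{Section summary.} To prove a lower bound, it is enough to write it for every remaining time and check that the resulting family is a certificate.

\section{Tensor trees and a-posteriori correction}\label{sec:apos}

\subsection{Tensor tree}
We describe the tree built by Algorithms~1 and~2 of \citet{WLSH25}, naming each vertex by its path to the root.

\begin{definition}[Tensor tree; \citealp{WSH25}]
A vertex $z$ is a path of DFA edges that ends at its first visit to $q_f$. Its label is the mode where it starts. Its depth $|z|$, or number of predecessors, is its number of edges. The root is the empty path at $q_f$. Let $\Z_{q,t}$ be the set of vertices with label $q$ and depth at most $t$. Thus $\Z_{q_f,t}=\{\mathrm{root}\}$, and for $q\ne q_f$,
\begin{equation}\label{eq:Z}
\Z_{q,0}=\emptyset,\qquad
\Z_{q,t+1}=\bigsqcup_{(\alpha,q')\in\Succ(q)}\{(q,\alpha)z: z\in\Z_{q',t}\},
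\end{equation}
where $(q,\alpha)z$ is the child of $z$ obtained by prepending the edge $\alpha$ from $q$. The vertex values after $t$ iterations are the functions on $\hat\X$ given by
\begin{equation}\label{eq:v}
v_t(\mathrm{root})=1,\qquad v_{t+1}\bigl((q,\alpha)z\bigr)=P_{q,t}\bigl(\ell_\alpha v_t(z)\bigr).
\end{equation}
\end{definition}

For a decoupled policy these values are rank-one tensors. This makes them cheap to compute, but the next proof does not use it.

\subsection{A-posteriori corrected bound}

\begin{theorem}[A-posteriori correction; {\citealp[Thm.~1]{WLSH25}}]\label{thm:apos}
Let $\hat\M$ be a finite abstraction with $\hat\M\preceq^\delta_\epsilon\M$, for instance through \eqref{eq:comp}. For every $T\ge1$ and every abstract policy $\pol$, a strategy $\Cpi$ of the form \eqref{eq:select} satisfies
\begin{equation}\label{eq:apos}
\Psat\ge\V_{\bar q_0,T}(\hat x_0)-\delta\Bigl(T-\sum_{h=1}^{T}\sum_{j=0}^{h-1}\sum_{z\in\mathcal{D}_j}v_T(z)(\hat x_0)\Bigr),
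\end{equation}
where $\mathcal{D}_j$ is the set of vertices with label $\bar q_0$ and depth $j$.
\end{theorem}

\begin{proof}
The triple sum counts each $z\in\Z_{\bar q_0,T}$ exactly $T-|z|$ times. So the right-hand side of \eqref{eq:apos} is $F_{\bar q_0,T}(\hat x_0)$, where
\[
F_{q,t}:=\V_{q,t}+\delta S_{q,t}-\delta t,\qquad
S_{q,t}:=\sum_{z\in\Z_{q,t}}(t-|z|)\,v_t(z).
\]
We have $F_{q_f,t}=1$, because $S_{q_f,t}=t$, and $F_{q,0}=0$ for $q\ne q_f$.

Let $q\ne q_f$. The update \eqref{eq:v} raises both $t$ and $|z|$ by one, so it preserves the weight $t-|z|$. Summing over \eqref{eq:Z} therefore gives $S_{q,t+1}=P_{q,t}S^+_{q,t}$, which is the recursion \eqref{eq:V} of $\V$. Using \eqref{eq:excl} for the constant term, we get
\begin{equation}\label{eq:step}
F_{q,t+1}=P_{q,t}\bigl(\V^+_{q,t}+\delta S^+_{q,t}-\delta t\bigr)-\delta\le P_{q,t}F^+_{q,t}-\delta .
\end{equation}
By \eqref{eq:excl} and \eqref{eq:step}, the bound $F\le1$ passes from the functions $F_{q,t}$ to $F^+_{q,t}$ and on to $F_{q,t+1}$, so it holds for all $t$. Now \eqref{eq:loss} with $f=F^+_{q,t}$ turns \eqref{eq:step} into \eqref{eq:cert}. Thus $F$ is a certificate, and Proposition~\ref{prop:cert} applies.
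\end{proof}

The weights $1+\delta(T-|z|)$ appear in the policy optimization heuristic of \citet{WLSH25}. In the proof above, their invariance under the update takes the place of the hitting-time argument.

\section{Robust tensor tree}\label{sec:robust}

Let $\pol$ be decoupled, and let $P^i_{q,t}$ be defined like $P_{q,t}$, from $\hat\Tr_i$ and $\pi^{(i)}_q$. The robust tree of \citet[Alg.~3]{WLSH25} has the same vertices \eqref{eq:Z}. Its values are $v^\delta_t(z):=\bigotimes_i r^{(i)}_t(z)$, where
\begin{equation}\label{eq:r}
r^{(i)}_t(\mathrm{root})=1,\qquad
r^{(i)}_{t+1}\bigl((q,\alpha)z\bigr)=\mathbf{L}\Bigl(P^i_{q,t}\bigl(\ell^i_\alpha\, r^{(i)}_t(z)\bigr)-\delta_i\Bigr).
\end{equation}

\begin{theorem}[Robust-tree correction; {\citealp[Thm.~2]{WLSH25}}]\label{thm:robust}
Let $\hat\M$ be a finite abstraction with $\hat\M^i\preceq^{\delta_i}_{\epsilon_i}\M^i$ for every $i$, and put $\epsilon=\max_i\epsilon_i$. For every $T\ge1$ and every decoupled abstract policy $\pol$, a strategy $\Cpi$ of the form \eqref{eq:select} satisfies
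\[
\Psat\ge\sum_{z\in\Z_{\bar q_0,T}}v^\delta_T(z)(\hat x_0).
\]
\end{theorem}

\begin{proof}
Use the product relation, interface and lifting, and put $F_{q,t}:=\sum_{z\in\Z_{q,t}}v^\delta_t(z)$. Then $F_{q_f,t}=1$, and $F_{q,0}=0$ for $q\ne q_f$.

Let $q\ne q_f$, $(\hat x,x)\in\R$, $(\alpha,q')\in\Succ(q)$ and $z\in\Z_{q',t}$. The function $\ell^i_\alpha r^{(i)}_t(z)$ takes values in $[0,1]$, so \eqref{eq:loss} for agent $i$ gives
\[
0\le r^{(i)}_{t+1}\bigl((q,\alpha)z\bigr)(\hat x_i)\le\int_{\R_i}\ell^i_\alpha\,r^{(i)}_t(z)\,d\W^i_{\hat x_i,x_i}.
\]
The truncation preserves the upper bound because the integral is nonnegative. Multiplying over $i$ and applying Fubini's theorem, we get
\[
v^\delta_{t+1}\bigl((q,\alpha)z\bigr)(\hat x)\le\int_{\R}\ell_\alpha\,v^\delta_t(z)\,d\W_{\hat x,x}.
\]
Summing over \eqref{eq:Z} gives \eqref{eq:cert}. Thus $F$ is a certificate, and Proposition~\ref{prop:cert} applies.
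\end{proof}

\begin{remark}[Pruning]
Pruning sets some non-root values to zero. The updates \eqref{eq:v} and \eqref{eq:r} then hold with $\le$ in place of equality. This is all that the two proofs need, since the weights $t-|z|$ are nonnegative. In Theorem~\ref{thm:apos} one may also replace $\V_{q,t}$ by the pruned sum $\sum_{z\in\Z_{q,t}}v_t(z)$, which satisfies the recursion in \eqref{eq:V} with $\le$.
\end{remark}

\section{Comparison}

\subsection{Ingredients of the proofs}
Table~\ref{tab:comp} compares our argument with the proofs in the appendix of \citet{WLSH25}. Quoting the hitting-time bound from \citet{HS21} would not remove the first two rows, since that work also builds its controllers through the coupled gMDP. The estimate \eqref{eq:loss} is common to all these proofs, and its agent-wise form underlies Lemma~1 of \citet{WLSH25}.

\begin{table}[ht]
\centering
\caption{What the proofs use.}\label{tab:comp}
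\smallskip
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{Original proofs} & This paper\\
Ingredient & Thm.~1 & Thm.~2 & Both\\
\midrule
Coupled process on $\hat\X\times\X$ & yes & yes & no\\
Controller transfer by a conditional kernel & yes & yes & no\\
Identification of the tree with a value function & yes & yes & no\\
Second tree, on pairs of states & yes & yes & no\\
First hitting time & yes & no & no\\
One-step estimate \eqref{eq:loss} & yes & yes & yes\\
Maximum over a finite set & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Neither bound dominates}
Take $N=2$, $T=1$, $\epsilon=0$, $\bar q_0\ne q_f$ and $\delta_1=\delta_2=0.1$, so that $\delta=0.19$. Suppose that abstract agent $i$ satisfies $p_i$ at the next step with probability $1/2$.
\begin{itemize}
\item If the only edge to $q_f$ is $p_1\wedge p_2$, Theorem~\ref{thm:apos} gives $0.25-0.19=0.06$ and Theorem~\ref{thm:robust} gives $0.4^2=0.16$.
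\item If the edges to $q_f$ are $p_1$ and $\neg p_1\wedge p_2$, Theorem~\ref{thm:apos} gives $0.75-0.19=0.56$ and Theorem~\ref{thm:robust} gives $0.4\cdot0.9+0.4^2=0.52$.
\end{itemize}
In the first case the robust tree violates the inequality $F_{q,t+1}\le P_{q,t}F^+_{q,t}-\delta$. This is why certificates are defined by the integral over $\R$, which accommodates both bounds.

\subsection{Cost of the refinement}
The maximum in \eqref{eq:select} ranges over all joint abstract states related to $x$, and there can be exponentially many in $N$. This does not affect the computation of the bounds, but it can matter online. The Appendix shows that the same certificates also validate the usual randomized refinement, which runs agent by agent. The proofs of Theorems~\ref{thm:apos} and~\ref{thm:robust} do not depend on it.

\section{Conclusions}
For finite abstractions and finite horizons, both tensor-tree guarantees follow from the one-step inequality \eqref{eq:cert}. The a-posteriori bound satisfies it because remaining time minus depth is invariant. With agent-wise relations and a decoupled policy, the robust tree satisfies it because the lifting is a product measure. Other corrections of the tree can be validated by checking the same inequality.

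\section*{Appendix: the randomized refinement}

A Borel stochastic kernel on a product of two Polish spaces factors into its marginal on one factor and a Borel conditional kernel on the other \citep[Cor.~7.27.1]{BS96}. Let $\Lambda(d\hat x'\mid x',\hat u,\hat x,x)$ be the conditional kernel of $\W$ given $x'$. Following \citet{HSA17}, consider the strategy that stores an abstract state $\hat x$, initially $\hat x_0$. At time $k$ it sets $\hat u=\pi_{q[k]}[k](\hat x)$ and applies $\mathcal{U}(\hat u,\hat x,x)$. After observing the next state $x'$, it draws its next stored state from $\Lambda$.

For a product lifting one can take $\Lambda=\bigotimes_i\Lambda^i$. If $\pol$ is also decoupled, each agent then needs only its own states, the time and the mode.

\begin{proposition}[Randomized refinement]
Proposition~\ref{prop:cert}, and hence Theorems~\ref{thm:apos} and~\ref{thm:robust}, also hold with this strategy in place of \eqref{eq:select}.
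\end{proposition}

\begin{proof}
The triple $(\hat x,x,q)$ is a Markov chain. By A3 and the choice of $\Lambda$, from $(\hat x,x)\in\R$ the next pair has law $\W_{\hat x,x}$. Let $J_{q,t}(\hat x,x)\ge0$ be the probability of reaching $q_f$ by time $T$ from $(\hat x,x,q)$ at time $T-t$. It equals $F_{q,t}(\hat x)$ if $t=0$ or $q=q_f$. Suppose that $F_{q',t}\le J_{q',t}$ on $\R$ for all $q'$. For $q\ne q_f$ and $(\hat x,x)\in\R$, \eqref{eq:cert} and \eqref{eq:label} give
\[
F_{q,t+1}(\hat x)\le\int_{\R}F^+_{q,t}\,d\W_{\hat x,x}
\le\int\sum_{(\alpha,q')\in\Succ(q)}\mathbf{1}_\alpha J_{q',t}\,d\W_{\hat x,x}
=J_{q,t+1}(\hat x,x).
\]
Induction on $t$ and A1 complete the proof.
\end{proof}

\end{document}
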